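\documentclass[11pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\RSS}{\operatorname{RSS}}

\title{Multitask Regression with Predictor-Specific Groups:\\
Minimax Error and a Sharp Recovery Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $T$ regressions in which each of $p$ predictors sorts the tasks
into its own groups of equal coefficients. Existing rates count the
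coefficients outside the largest group. When no group dominates, they require
$n\gtrsim p$ observations per task and show no gain over separate fits. We show
that two other quantities govern the problem: the entropy $H$ of a task's group
memberships and the number $d$ of unknown real values per task. Once $n$ exceeds
$d$ by a fixed factor, constrained least squares estimates a typical task with
squared error of order at most $\sigma^2\{d/n+e^{2H/(n-d)}-1\}$, without any
separation condition. With many tasks, the exponent is sharp for general group
frequencies. For $K$ groups per predictor, the minimax error is then of order
$\sigma^2(K^{2p/n}-1)$ at every $n\ge1$. If the groups have equal sizes and
their unknown values are $\Delta$ apart, exact recovery of all groups has a
sharp threshold at $n=Kp/T+2p\log K/\log(p\Delta^2/\sigma^2)$, which is
$o(p)$. Without noise, $Kp+1$ randomly grouped tasks with one observation each
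determine the whole coefficient matrix. By contrast, even for $K=2$, every
exchangeable convex penalty needs about $p/2$ observations per task.
\end{abstract}

\section{INTRODUCTION}

Related regression tasks often have some coefficients in common. The main
reason to fit them together is to learn tasks that are too small to be learned
alone. We ask how small the tasks can be when the pattern of sharing is unknown
and changes with the predictor.

\citet{li} measure such a pattern by the number $r$ of coefficients that differ
from the most common value of their predictor. For $p$ predictors, $T$ tasks,
$n$ observations per task and noise level $\sigma$, they show that pairwise
fusion attains the minimax squared Frobenius error
$\sigma^2n^{-1}\{p+r\log(epT/r)\}$. Their conditions include
$n\gtrsim\min\{p,r\}$. Now suppose that every predictor splits the tasks into
two halves, with a different split for each predictor. The matrix has only
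$2p$ distinct values, but $r=pT/2$. Both the rate and the required sample size
are then those of separate least squares. Yet finding several groups for each
predictor is a central aim of fusion methods \citep{tang}.

We show that this kind of sharing is valuable, and that its value appears when
$n<p$. Two costs must be kept apart. A task has $e^H$ possible vectors of group
memberships, and it accounts for $d$ unknown real values. Informally, the
squared error of a typical task is of order
\begin{equation}\label{eq:law}
 \sigma^2\left\{\frac dn+\exp\Bigl(\frac{2H}{n-d}\Bigr)-1\right\}.
\end{equation}
Thus $d$ decides whether estimation is possible, and $H$ decides how much the
noise is amplified. For sparse exceptions and $n\gtrsim H+d$, this is the rate
of \citet{li} per task. With $K$ groups per predictor, $H=p\log K$, while $d$
tends to zero as tasks are added. The minimax error is then of order
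$\sigma^2(K^{2p/n}-1)$, down to $n=1$.

We also determine when the groups themselves can be found. Suppose they have
equal sizes and values at least $\Delta$ apart, with $\Delta/\sigma$ at least a
large constant. Exact recovery of all $p$ partitions has a sharp threshold at
\begin{equation}\label{eq:nstar}
 n^*=\frac{Kp}{T}+\frac{2p\log K}{\log(p\Delta^2/\sigma^2)}.
\end{equation}
The first term pays for the values and the second for the memberships. For a
fixed gap and $T\gg\log p$, the threshold is $2p\log K/\log p$. No two tasks
need have the same coefficient vector. These are statements about statistical
limits, and the estimators use combinatorial search. We prove that exchangeable
convex penalties cannot reach these sample sizes.

\paragraph{Coefficient grouping.}
Predictor-specific groups are studied by \citet{tang} and \citet{ke}, and our
least-squares estimator is a version of that of \citet{cytrynbaum}. To our
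knowledge, the existing theory for this model does not cover dense coefficient
vectors with $n<p$. Small tasks have been treated when their departures from a
common vector are sparse \citep{baron,asiaee,huang}, or when they form a few
clusters of whole vectors \citep{kong}. Here departures can be dense and there
are $K^p$ possible vectors.

\paragraph{Rates and thresholds.}
For one sparse regression, \citet{verzelen} found that the minimax error grows
exponentially in the ratio of support entropy to sample size, with unspecified
constants in the exponent. \citet{wu} showed that, for signals with a known
law, only the continuous part determines the measurement rate. Thresholds of
the form entropy divided by Gaussian capacity are known for one regression
with known coefficient values \citep{gz,rxz}. The second term of
\eqref{eq:nstar} has that form. In our problem the values are unknown and
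unbounded, no single task determines them, and errors in different tasks can
have unrelated scales. The main new tools are two small-ball bounds that handle
this at a cost of exactly one observation per unknown value.

Section~\ref{sec:model} defines the model. Sections~\ref{sec:minimax}
and~\ref{sec:recovery} treat estimation and recovery, and
Section~\ref{sec:comp} treats convex penalties. Proofs are in the appendices.

\section{MODEL AND METHODS}\label{sec:model}

\subsection{Multitask Regression}

Task $t$ supplies
\[
 y^{(t)}=X^{(t)}\beta^{*(t)}+e^{(t)},\qquad
 X^{(t)}\in\mathbb R^{n\times p},\qquad t=1,\ldots,T.
\]
The matrix $B^*\in\mathbb R^{p\times T}$ has columns $\beta^{*(t)}$. For a matrix
$h$ with columns $h^{(t)}$, let $\cX h$ stack the vectors $X^{(t)}h^{(t)}$. Thus
$y=\cX B^*+e$, and we put $\RSS(B)=\|y-\cX B\|_2^2$.

\begin{assumption}[Design and noise]\label{ass}
All design rows are independent. Task $t$ has a positive semidefinite matrix
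$\Sigma_t$, with $\|v\|_t^2=v^\top\Sigma_tv$, such that each of its rows $x$
satisfies
\[
 \Pr\{|x^\top v|\le u\|v\|_t\}\le Lu
 \qquad\text{whenever } u>0,\ \|v\|_t>0.
\]
The errors are independent $N(0,\sigma^2)$ and independent of the designs.
\end{assumption}

Rows with law $N(0,\Sigma_t)$ satisfy this with $L=1$, for arbitrary unknown
$\Sigma_t$. Heavy-tailed rows are also allowed. The \emph{isotropic model},
used for lower bounds, has $N(0,I_p)$ rows.

\subsection{Predictor-Specific Groups}

Give each coefficient a label $z_{jt}\in\{0,1,\ldots,K_j\}$, where $K_j\ge1$. A
matrix $B$ \emph{conforms} to the labels if $b_{jt}=b_{ju}$ whenever
$z_{jt}=z_{ju}\ge1$. Label $0$ marks a \emph{private} coefficient, which is
unrestricted. A model is a set $\cZ$ of label vectors allowed for one task.
Let $\Theta(\cZ)$ contain the matrices that conform to some label matrix with
all columns in $\cZ$. Put
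\[
 H=\log|\cZ|,\qquad k=\max_{z\in\cZ}k(z),\qquad D=\sum_{j=1}^pK_j,
\]
where $k(z)$ counts the zero labels in $z$. We use three examples.

\emph{Sparse exceptions.} Take $K_j=1$ and allow at most $k$ private
coefficients per task. Then $H\le k\log(ep/k)$ and $D=p$.

\emph{$K$ groups.} Take $\cZ_K=\{1,\ldots,K\}^p$. Then $\Theta(\cZ_K)$ consists
of all matrices with at most $K$ distinct values in each row. Here
$H=p\log K$, $k=0$ and $D=Kp$.

\emph{General frequencies.} Let $\pi_j$ be a distribution on
$\{0,\ldots,K_j\}$ and let $\kappa(z)=\sum_j\log\{1/\pi_j(z_j)\}$. Under
$\pi=\prod_j\pi_j$, the mean of $\kappa(z)$ is the entropy $H_\pi$, and the mean
of $k(z)$ is $k_\pi=\sum_j\pi_j(0)$. For $0<\epsilon\le1/4$, take the typical set
\[
 \cZ_\pi=\{z:\ |\kappa(z)-H_\pi|\le\epsilon H_\pi,\ \
               |k(z)-k_\pi|\le\epsilon k_\pi\}.
\]
Then $H\le(1+\epsilon)H_\pi$ and $k\le(1+\epsilon)k_\pi$. Fully shared, grouped
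and fully task-specific predictors can coexist in this model.

\subsection{Estimator and Loss}

We use constrained least squares,
\[
 \widehat B\in\arg\min\{\RSS(B):B\in\Theta(\cZ)\}.
\]
It requires neither $\sigma$ nor the $\Sigma_t$.

When $n<p$, a few tasks may be impossible to estimate. Already for $K=2$, one
task can be the only user of the second value of $n+1$ predictors. The minimax
Frobenius error is therefore infinite. We instead study
\[
 E_m(B)=\text{the $m$th largest of }\ \|\beta^{(t)}-\beta^{*(t)}\|_t^2,
 \quad t=1,\ldots,T.
\]
Unless stated otherwise, $m=\lceil\alpha T\rceil$ for a fixed
$\alpha\in(0,1/4]$. Then $E_m$ bounds the error in all but a fraction $\alpha$
of the tasks. The minimax error in the isotropic model is
\[
 \cR(\cZ)=\inf\Bigl\{R:\ \sup_{B^*\in\Theta(\cZ)}
 \Pr\{E_m(\widetilde B)>R\}\le\tfrac14\text{ for some estimator }\widetilde B\Bigr\}.
\]
Constants $c,C$, and those in $\lesssim$ and $\asymp$, may depend on the fixed
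quantities $L,K,\alpha,\eta,\epsilon,c_0,C_0$ wherever these occur.

\section{MINIMAX ESTIMATION AT EVERY SAMPLE SIZE}\label{sec:minimax}

Write
\[
 \Psi_n(H,d)=\frac dn+\exp\Bigl(\frac{2H}{n-d}\Bigr)-1 .
\]
We first show that least squares attains $\sigma^2\Psi_n$, and then that this
rate is necessary.

\subsection{Upper Bounds for Least Squares}

\begin{theorem}[Constrained least squares]\label{thm:upper}
Suppose Assumption~\ref{ass} holds and $B^*\in\Theta(\cZ)$. Let $1\le m\le T$
satisfy $d:=k+D/m<n$. With probability at least $1-e^{-2p}$, every minimizer
satisfies
\begin{equation}\label{eq:upper}
 E_m(\widehat B)\le C\sigma^2\,\frac Tm\,\min\Bigl\{1,\frac{H+d}n\Bigr\}
 \exp\Bigl\{\frac{2H+2\log(eT/m)+Cn}{n-d}\Bigr\}.
\end{equation}
In particular, if $m=\lceil\alpha T\rceil$ and $d\le(1-\eta)n$ for a fixed
$\eta>0$, then $E_m(\widehat B)\lesssim\sigma^2\Psi_n(H,d)$.
\end{theorem}

The model can be chosen from the data.

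\begin{theorem}[Unknown model]\label{thm:adapt}
Suppose Assumption~\ref{ass} holds and $\sigma$ is known. Let
$\cZ_1,\ldots,\cZ_M$ be models with parameters $H_i$ and $d_i\le(1-\eta)n$.
There is one estimator $\widetilde B$ such that, whenever
$B^*\in\Theta(\cZ_i)$,
\[
 E_m(\widetilde B)\lesssim\sigma^2\Psi_n\Bigl(H_i+\frac{\log M}{m},\,d_i\Bigr)
\]
with probability at least $1-e^{-2p}$.
\end{theorem}

For example, searching over all frequencies that are multiples of $1/T$, with
$K_j\le K$, adds only $O(p\log(T+1)/T)$ to the entropy.

\begin{remark}[Reading the exponent]
A coefficient vector with error $\lambda\sigma$ fits one observation with
probability about $1/\lambda$. Adjusting the real values can fit $d$
observations per task. The other $n-d$ must be fitted by chance, and there are
$e^H$ label vectors to try. Solving $e^H\lambda^{-(n-d)}=1$ gives the exponent
in \eqref{eq:law}.

For sparse exceptions, put $r=kT$. If $n\gtrsim k\log(ep/k)+p/T$, the bound is
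$\sigma^2\{p+r\log(epT/r)\}/(nT)$. This is the per-task rate of \citet{li}, in
our weaker loss. In that model one count fixes both $H$ and $d$, which explains
why it suffices there.
\end{remark}

\subsection{Matching Lower Bounds}

\begin{theorem}[General frequencies]\label{thm:lower}
Consider the isotropic model with $K_j\le K$. Suppose $\pi(\cZ_\pi)\ge1/2$ and
$H_\pi\ge C$. If $(1+\epsilon)k_\pi\le(1-\eta)n$, then
\[
 \cR(\cZ_\pi)\gtrsim\sigma^2\Bigl\{\frac p{nT}
 +\Psi_n\bigl((1-3\epsilon)H_\pi,\,(1-\epsilon)k_\pi\bigr)\Bigr\}.
\]
If $(1-\epsilon)k_\pi>n$ or $p>nT$, then $\cR(\cZ_\pi)=\infty$.
\end{theorem}

The condition $\pi(\cZ_\pi)\ge1/2$ is mild. By Chebyshev's inequality it holds
if $H_\pi\ge4\epsilon^{-2}\log(1/\pi_{\min})$ and $k_\pi$ is zero or at least
$4\epsilon^{-2}$, where $\pi_{\min}$ is the smallest positive frequency. When
$T\gtrsim p/(\epsilon n)$ and $\epsilon$ is small relative to $\eta$,
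Theorems~\ref{thm:upper} and~\ref{thm:lower} agree up to a constant factor and
a factor $1+O(\epsilon/\eta)$ in the exponent. For $K$ groups, the loss in the
exponent can be removed.

\begin{theorem}[$K$ groups per predictor]\label{thm:K}
Fix $K\ge2$. In the isotropic model, for every $n\ge1$, $p\ge C$ and
$T\ge C(1+p/n)^2$,
\[
 \cR(\cZ_K)\asymp\sigma^2\bigl(K^{2p/n}-1\bigr).
\]
Constrained least squares attains this rate.
\end{theorem}

\begin{remark}[What grouping buys]
For $n\ge2p$, the rate is $\sigma^2p/n$, so separate fits are optimal. Separate
fits break down at $n=p$, but the minimax error has no singularity there. It
stays of order $\sigma^2$ when $n$ is any fixed fraction of $p$, and it is
finite for every $n$. The price of small tasks is exponential in $p/n$, and no
estimator avoids it.
\end{remark}

\section{RECOVERING THE GROUPS}\label{sec:recovery}

Without separation, nearby values cannot be told apart. We now add a gap and
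ask for the partitions themselves. A \emph{group} of a matrix is a predictor
together with a maximal set of tasks on which its coefficient is constant.

\subsection{A Sharp Threshold}

Let $K\ge2$ be fixed and divide $T$. Let $\Theta_K(\Delta)$ contain the matrices
in which every predictor has $K$ groups of size $T/K$, with values at least
$\Delta$ apart. The values are otherwise arbitrary. Recall $n^*$ from
\eqref{eq:nstar}.

\begin{theorem}[Exact recovery]\label{thm:recovery}
Suppose Assumption~\ref{ass} holds with $N(0,\Sigma_t)$ rows, where
$c_0I\preceq\Sigma_t\preceq C_0I$ and $c_0>0$. Fix $\epsilon\in(0,1)$. Let
$p,T\to\infty$ with $\log T=o(p/\log p)$, and let $\Delta\ge C\sigma$ for a
sufficiently large constant $C$.

\emph{(i)} If $n\ge(1+\epsilon)n^*$, an estimator recovers all $p$ partitions
with probability tending to one, uniformly over $\Theta_K(\Delta)$. If also
$nT\ge Cp$, least squares on the recovered groups has squared Frobenius error
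$O(\sigma^2p/n)$ with probability tending to one.

\emph{(ii)} If $n\le(1-\epsilon)n^*$ in the isotropic model, then for every
estimator the worst-case probability of recovering all partitions tends to
zero.
\end{theorem}

The estimator fits the values without task $t$, and then assigns task $t$ the
best-fitting combination of those values.

\begin{remark}[Interpretation]
In total, the data must contain one observation for each of the $Kp$ values.
Every further observation yields $\frac12\log(p\Delta^2/\sigma^2)$ nats about
the memberships. For a fixed gap, the two costs are comparable when
$T\asymp\log p$. The Frobenius error in part (i) is $T$ times smaller than the
bound based on exceptions, and it is reached with $n=o(p)$. The exact pooling
theorem of \citet{li} needs no gap, but it requires at least half the tasks to
share their whole vector. Here all $T$ vectors can differ.
\end{remark}

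\subsection{One Observation per Task}

Without noise, there is a criterion for an arbitrary matrix and arbitrary
sample sizes $n_t\ge1$. For a set $A$ of tasks, let $n(A)=\sum_{t\in A}n_t$, and
let $\nu(A)$ count the groups of $B^*$ whose tasks all lie in $A$.

\begin{theorem}[Noiseless recovery]\label{thm:hall}
Suppose Assumption~\ref{ass} holds with $\sigma=0$ and all $\Sigma_t\succ0$.

\emph{(i)} If $\nu(A)<n(A)$ for every nonempty $A$, then almost surely $B^*$ is
the unique exact fit with the fewest groups. If $\nu(A)>n(A)$ for some $A$,
then $B^*$ is not determined even when its groups are known.

\emph{(ii)} Fix $K$, and let each coefficient be drawn independently and
uniformly from $K$ distinct values belonging to its predictor. If $n_t=1$ and
$T\ge Kp+1$, the first condition in \emph{(i)} holds with probability tending to
one as $p\to\infty$.
\end{theorem}

In part (ii), not knowing the $pT$ memberships costs at most one observation in
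total.

\section{COMPUTATION}\label{sec:comp}

Our estimators search over labels, and we know no polynomial-time
implementation. The usual relaxations do not reach the same sample sizes. Call
a penalty \emph{exchangeable} if it is unchanged when the entries of any one row
are permuted. Pairwise fusion, Group Lasso, their sums, and versions with
predictor-specific weights are all exchangeable.

\begin{proposition}[Convex penalties]\label{prop:convex}
Let $\sigma=0$, fix any designs, and draw $B^*$ as in
Theorem~\ref{thm:hall}(ii) with $K=2$. The probability that some exchangeable
convex penalty has $B^*$ as its unique minimizer among exact fits is at most
\[
 \Pr\{\operatorname{Bin}(pT-1,1/2)<nT+p\}.
\]
This tends to zero if $T\to\infty$ and $n\le(1/2-\epsilon)p$.
\end{proposition}

The penalty may even depend on the true values. The constant $1/2$ is familiar
from binary recovery in one regression \citep{mangasarian}.

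\section{DISCUSSION}

An exception count treats a coefficient shared by half the tasks like one that
belongs to a single task. This is harmless in the worst case when tasks are
large. For small tasks the two behave differently. A private coefficient uses
up an observation. A coefficient in a large group mainly adds entropy, which
can be paid for by a higher signal-to-noise ratio. Formulas \eqref{eq:law}
and~\eqref{eq:nstar} quantify this exchange for estimation and for recovery.

Several questions remain. The lower bounds keep the number of groups per
predictor bounded, and the sharp recovery threshold assumes equal group sizes.
Assumption~\ref{ass} excludes discrete designs.
Proposition~\ref{prop:convex} does not rule out efficient nonconvex methods, and
we do not know whether $n=o(p)$ is attainable in polynomial time.

\appendix

\section{PROOFS OF THE UPPER BOUNDS}

Least squares controls the fitted values. The following lemma turns this into
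control of the coefficients. We use it first and prove it in
Section~\ref{sec:smallball}.

\begin{lemma}[One observation per unknown value]\label{lem:smallball}
Under Assumption~\ref{ass}, let the tasks in $A$ have $N$ rows in total. Let
$V\subseteq\mathbb R^{p\times A}$ be a fixed affine space of dimension at most
$q<N$. For $u>0$, the probability that some $h\in V$ with
$\min_{t\in A}\|h^{(t)}\|_t>0$ satisfies
\begin{equation}\label{eq:sb}
 \sum_{t\in A}\frac{\|X^{(t)}h^{(t)}\|_2^2}{\|h^{(t)}\|_t^2}\le Nu^2
\end{equation}
is at most $C_*^N(Lu)^{N-q}$, for a numerical constant $C_*$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Step 1: Bound the fitted values.}
Condition on the designs. For $B\in\Theta(\cZ)$, put $h=B-B^*$. The vector
$\cX h$ lies in one of $e^{HT}$ subspaces, each of dimension at most
$D+kT+1\le2dT$. Apply $\Pr(\chi_q^2>2q+3x)\le e^{-x}$ to the projections of
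$e$ on these subspaces, and also to $e$ itself. Since $p\le dT<nT$, with
probability at least $1-2e^{-4p}$ all the projections have squared norm at most
\[
 Q=C\sigma^2T\min\{n,H+d\}.
\]
On this event, every $B\in\Theta(\cZ)$ satisfies
\begin{equation}\label{eq:rss}
 \RSS(B)-\|e\|_2^2\ge\|\cX h\|_2^2-2\sqrt Q\,\|\cX h\|_2\ge-Q.
\end{equation}
A minimizer has $\RSS(\widehat B)\le\|e\|_2^2$, and hence $\|\cX h\|_2^2\le4Q$.

\paragraph{Step 2: Pass to the coefficients.}
Fix a set $A$ of $m$ tasks and their labels. The restriction of $h$ to $A$ then
ranges over an affine space of dimension at most $D+km=dm$. There are at most
$(eT/m)^me^{Hm}$ such choices. Define $u$ by
\[
 Lu=\exp\Bigl\{-\frac{H+\log(eT/m)+(4+\log C_*)n}{n-d}\Bigr\}.
\]
By Lemma~\ref{lem:smallball}, the probability that \eqref{eq:sb} occurs for any
choice is at most $e^{-4nm}\le e^{-4p}$. Otherwise, given $B$ with $E_m(B)>0$,
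take $A$ to be its $m$ worst tasks. This gives
\begin{equation}\label{eq:convert}
 E_m(B)\le\frac{\|\cX h\|_2^2}{nmu^2}\qquad\text{for every }B\in\Theta(\cZ).
\end{equation}
Together with Step 1, this proves \eqref{eq:upper}. Finally, for
$d\le(1-\eta)n$, considering $H\le n$ and $H>n$ separately shows that
\begin{equation}\label{eq:psi}
 \min\{1,(H+d)/n\}\asymp\min\{1,\Psi_n\},\qquad e^{2H/(n-d)}\le1+\Psi_n.
\end{equation}
The product of the left sides is $O(\Psi_n)$, which gives the last claim.\qed

\subsection{Proof of Theorem~\ref{thm:adapt}}

Neither \eqref{eq:rss} nor \eqref{eq:convert} uses $B^*\in\Theta(\cZ)$. After
$H_j$ is replaced by $H_j+(\log M)/m$, both hold for all models at once with
probability at least $1-e^{-2p}$. Let $Q_j$ and $\psi_j$ be the resulting values
of $Q$ and $\Psi_n$, and let $\RSS_j$ be the minimum over model $j$. Accept model
$l$ if $\RSS_l\le\RSS_j+Q_j$ for every $j$. Use least squares in the accepted
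model with the smallest $\psi_l$.

If $B^*\in\Theta(\cZ_i)$, then $\RSS_i\le\|e\|_2^2\le\RSS_j+Q_j$ for all $j$,
so $i$ is accepted. The selected model therefore has $\psi_l\le\psi_i$ and
$\RSS_l\le\|e\|_2^2+Q_i$. By \eqref{eq:rss} and \eqref{eq:psi},
\[
 \|\cX h\|_2^2\lesssim Q_l+Q_i\lesssim\sigma^2nT\min\{1,\psi_i\}.
\]
Applying \eqref{eq:convert} in model $l$ gives
$E_m\lesssim\sigma^2(1+\psi_l)\min\{1,\psi_i\}\lesssim\sigma^2\psi_i$.\qed

\subsection{Proof of Lemma~\ref{lem:smallball}}\label{sec:smallball}

We use a large ghost sample, as in \citet{shawe}. We also use the bound of
\citet{warren}, in the form given by \citet{goldberg}: if $s\ge q\ge1$, then
$s$ polynomials of degree at most two in $q$ real variables have at most
$(16es/q)^q$ sign vectors in $\{-,0,+\}^s$. We may assume $Lu\le1$.

\paragraph{Step 1: Fix a threshold for each row.}
Let row $x_i$ belong to task $t(i)$. If $h$ satisfies \eqref{eq:sb}, put
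\[
 r_i=1+\bigl\lfloor|x_i^\top h^{(t(i))}|\big/(u\|h^{(t(i))}\|_{t(i)})\bigr\rfloor.
\]
Cauchy--Schwarz gives $\sum_ir_i\le2N$, so there are at most
$\binom{2N}N\le4^N$ possible vectors $r$. Fix one. Say that $h$ \emph{hits} a
vector $x$ in position $i$ if
\begin{equation}\label{eq:hit}
 (x^\top h^{(t(i))})^2<r_i^2u^2\|h^{(t(i))}\|_{t(i)}^2.
\end{equation}
It suffices to bound the probability $P_r$ that some $h\in V$ hits all $N$ rows.

\paragraph{Step 2: Hide each row among copies.}
Let $M=\lfloor1/(Lu)\rfloor$, and add $M-1$ independent copies of each row.
Condition on original rows that are all hit by some $h$. The expected number of
added rows hit by this $h$ is at most $MLu\sum_ir_i\le2N$. By Markov's
inequality, $P_r$ is at most twice the probability that some $h$ hits all
original rows and at most $5N$ rows altogether.

By exchangeability, we may draw all $NM$ rows first and then choose the original
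in each position uniformly and independently. Condition \eqref{eq:hit} is
quadratic in $q$ affine parameters of $V$. Hence the number of sets of rows that
can be hit is at most $(16eNM/q)^q\le(16e)^NM^q$. The last bound also holds for
$q=0$. Consider one such set, with $c_i$ rows in position $i$ and
$\sum_ic_i\le5N$. It contains all the originals with probability
$\prod_i(c_i/M)\le(5/M)^N$. Therefore
\[
 P_r\le2(80e)^NM^{-(N-q)}.
\]
Use $M\ge1/(2Lu)$ and sum over $r$.\qed

\section{PROOFS OF THE LOWER BOUNDS}

\subsection{Three Ingredients}

The first lemma is the standard change-of-measure converse from channel coding
\citep{verdu}. The second chooses difficult values for given frequencies. The
third follows an argument of \citet{barvinok}. Their proofs are in
Section~\ref{sec:ingredients}.

\begin{lemma}[Lists]\label{lem:list}
Let $z$ have law $\Pi$ on a finite set, independently of $X$. Let
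$f(y\mid X,z)$ be the conditional density of $y$, and let $f_0$ be any positive
density. Every list $\cL(X,y)$ of size at most $\ell$ satisfies, for all
$\gamma$,
\[
 \Pr(z\in\cL)\le\Pr\{\log(f/f_0)>\gamma\}+e^\gamma\ell\max_z\Pi(z).
\]
\end{lemma}

\begin{lemma}[Values adapted to frequencies]\label{lem:values}
There are numbers $v_j(l)$ and a constant $c_1>0$ such that, with
$v(z)=(v_j(z_j))_j$, every $z\in\cZ_\pi$ satisfies
\[
 \|v(z)\|_2^2\le2K^2H_\pi,\qquad
 \bigl|\{z'\in\cZ_\pi:\|v(z')-v(z)\|_2^2\le c_1H_\pi\}\bigr|\le e^{\epsilon H_\pi}.
\]
\end{lemma}

\begin{lemma}[Determinants]\label{lem:det}
Let $Z$ be an $N\times q$ matrix with independent $N(0,1)$ entries in fixed
positions and zeros elsewhere. Let $\mathsf M\ge1$ count the ways of choosing
one such position in each column, all in distinct rows. For $x>0$,
\[
 \Pr\{\log\det(Z^\top Z)\le\log\mathsf M-Cq-4x\}\le e^{-x}.
\]
\end{lemma}

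We also use the following count. For real $0<w\le p$, at most
\begin{equation}\label{eq:hamming}
 (eKp/w)^w
\end{equation}
vectors in $\cZ_K$ differ from a given one in at most $w$ places.

\subsection{Proof of Theorem~\ref{thm:lower}}

It suffices to find a prior under which, for any estimator, each task has
squared error above $R$ with probability at least $1/2$. At least a quarter of
the tasks then do so with probability at least $1/3$, so $\cR\ge R$.

In Steps 1 and 2, the tasks are independent under the prior, so we consider one
task. Draw $z$ from $\pi$ conditioned on $\cZ_\pi$. This law satisfies
$\max_z\Pi(z)\le2e^{-(1-\epsilon)H_\pi}$. Put
\[
 \beta=av(z)+\tau\xi,\qquad P=a^2H_\pi,
\]
where $\xi$ is standard Gaussian on the private positions and zero elsewhere.
By Lemma~\ref{lem:values}, for any estimate $\widetilde\beta$ the list
\[
 \cL=\{z'\in\cZ_\pi:\|av(z')-\widetilde\beta\|_2^2\le c_1P/4\}
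\]
has at most $e^{\epsilon H_\pi}$ members.

\paragraph{Step 1: The linear entropy term.}
Take $\tau=0$, $P=c\sigma^2H_\pi/n$, and let $f_0$ be the $N(0,\sigma^2I)$
density. Then
\[
 \log(f/f_0)=\frac{\|X\beta\|_2^2}{2\sigma^2}+\frac{e^\top X\beta}{\sigma^2},
 \qquad \E\|X\beta\|_2^2\le2K^2c\sigma^2H_\pi.
\]
For small $c$, the log ratio is at most $H_\pi/4$ with probability at least
$0.9$. Lemma~\ref{lem:list} gives $\Pr(z\in\cL)\le0.1+2e^{-H_\pi/4}\le1/2$.
Hence $\cR\gtrsim\sigma^2H_\pi/n$. This covers the entropy term whenever
$H_\pi/n$ is bounded by a constant.

\paragraph{Step 2: The exponential term.}
Let $P\ge\sigma^2$ and $\tau^2=c_1P/(160n)$. Since $k(z)\le n$, we have
$\|\tau\xi\|_2^2\le c_1P/16$ with probability at least $0.9$. In that case,
squared error at most $c_1P/16$ implies $z\in\cL$.

Let $Z$ contain the $k(z)$ private columns of $X$. Given $(X,z)$, the response
is Gaussian with covariance $\sigma^2I+\tau^2ZZ^\top$, so
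\[
 f\le(2\pi)^{-n/2}\sigma^{-(n-k(z))}\tau^{-k(z)}\det(Z^\top Z)^{-1/2}.
\]
Apply Lemma~\ref{lem:det} with $\mathsf M=n!/(n-k(z))!\ge(n/e)^{k(z)}$. Let
$f_0$ be the $N(0,PI)$ density, and note that $\E\|y\|_2^2\le CnP$. With
probability at least $0.8$,
\[
 \log(f/f_0)\le\gamma:=\frac{n-(1-\epsilon)k_\pi}{2}\log\frac P{\sigma^2}+Cn.
\]
If $H_\pi/n$ exceeds a large constant, we can choose $P\ge\sigma^2$ so that
$\gamma=(1-3\epsilon)H_\pi$. By Lemma~\ref{lem:list}, the squared error is at
most $c_1P/16$ with probability at most $0.3+2e^{-\epsilon H_\pi}\le1/2$. Since
$n-(1-\epsilon)k_\pi\ge\eta n$,
\[
 \cR\gtrsim P\gtrsim\sigma^2
 \exp\Bigl\{\frac{2(1-3\epsilon)H_\pi}{n-(1-\epsilon)k_\pi}\Bigr\}.
\]

\paragraph{Step 3: The dimension terms.}
Consider $q$ coefficients with prior $N(0,\tau^2I)$, observed through $N$
isotropic rows. If $q\le N$ and $\tau\ge\sigma$, the posterior covariance is at
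least $c\sigma^2N^{-1}I$ with probability at least $0.9$. Anderson's inequality
then gives squared error at least $c'\sigma^2q/N$ with probability at least
$1/2$. If $q>N$, one direction keeps its prior variance, and we let
$\tau\to\infty$.

Fix the labels. Apply this first to the private coefficients of each task, with
$q\ge(1-\epsilon)k_\pi$ and $N=n$. Then apply it to a vector added to all tasks,
with $q=p$ and $N=nT$. Taking the largest of the bounds in the three steps
proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:K}}

Put $H=p\log K$ and $\mu=H/n$. The condition on $T$ gives $d=Kp/m\le n/2$ and
$H/(n-d)\le\mu+C$. Also $d\lesssim H$. Theorem~\ref{thm:upper} therefore gives
the upper bound. For bounded $\mu$, the lower bound is
Theorem~\ref{thm:lower} with uniform frequencies on $\{1,\ldots,K\}$.

For large $\mu$, we shorten the list by requiring a good fit. Independently in
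each task, draw $z$ uniformly from $\cZ_K$ and put $\beta=az$, where
$P:=pa^2=c_2\sigma^2e^{2\mu}$. We choose $c_2$ below, and may assume that $\mu$
is large enough for $P\ge\sigma^2e^\mu$. Choose $c_3\in(0,1)$ such that
\eqref{eq:hamming} is at most $e^{H/4}$ at $w=c_3p$, and let
\[
 \cL=\{z':\|az'-\widetilde\beta\|_2^2\le c_3P/4,\ \ \|y-aXz'\|_2^2\le10n\sigma^2\}.
\]
If $z\in\cL$, every $z'\in\cL$ differs from $z$ in at most $c_3p$ places and
satisfies $\|aX(z'-z)\|_2^2\le40n\sigma^2$. Let $Y$ count all $z'$ with these
two properties.

By \eqref{eq:hamming}, vectors with at most $pe^{-\mu/2}$ differences
contribute at most $e^{Cn}$ to $Y$. Any other vector has
$\|a(z'-z)\|_2^2\ge\sigma^2e^{\mu/2}$. Since $\Pr(\chi_n^2\le nx)\le(ex)^{n/2}$,
it is counted with probability at most $(40e)^{n/2}e^{-H/4}$. Thus
$\E Y\le e^{Cn}$, and $Y\le10e^{Cn}$ with probability at least $0.9$. Replace
$\cL$ by the empty list when its size exceeds this bound.

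Let $f_0$ be the $N(0,PI)$ density. Each of the events
$\|e\|_2^2\le10n\sigma^2$ and $\log(f/f_0)\le\frac n2\log(P/\sigma^2)+Cn$ has
probability at least $0.9$. Lemma~\ref{lem:list} now gives
\[
 \Pr\{\|\widetilde\beta-\beta\|_2^2\le c_3P/4\}
 \le0.3+10e^{Cn}(P/\sigma^2)^{n/2}e^{-H}=0.3+10(e^{2C}c_2)^{n/2}.
\]
The constant $C$ does not depend on $c_2$. For small $c_2$ the right side is at
most $1/2$, so $\cR\gtrsim\sigma^2e^{2\mu}$.\qed

\subsection{Proofs of the Three Ingredients}\label{sec:ingredients}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
The probability that $z\in\cL$ and $f\le e^\gamma f_0$ is at most
$e^\gamma\,\E\int\Pi\{\cL(X,y)\}f_0(y)\,dy$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:values}]
Rank the labels of predictor $j$ that have positive frequency, in decreasing
order of frequency and starting from rank zero. If label $l$ has rank $i$, put
$v_j(l)=i\sqrt{\log\{1/\pi_j(l)\}}$. Then $\|v(z)\|_2^2\le K^2\kappa(z)$, which
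is the first claim.

For $l\ne l'$, let $\varpi=\min\{\pi_j(l),\pi_j(l')\}\le1/2$. The construction
gives $|v_j(l)-v_j(l')|^2\ge\log(1/\varpi)$. For $\lambda\ge1$ we have
$\varpi^\lambda\le2^{1-\lambda}\pi_j(l)$, and so
\[
 \sum_le^{-\lambda|v_j(l)-v_j(z_j)|^2}
 \le1+2^{1-\lambda}\{1-\pi_j(z_j)\}
 \le\exp\bigl[2^{1-\lambda}\log\{1/\pi_j(z_j)\}\bigr].
\]
Multiplying over $j$ bounds the required count by
$\exp\{(\lambda c_1+2^{2-\lambda})H_\pi\}$. Choose $\lambda$ large and then
$c_1$ small.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
Let $F=\sum_i\lambda_i\xi_i^2$ be a nonzero form with $\lambda_i\ge0$ and
standard Gaussian $\xi_i$. Convexity of $x\mapsto x^{-1/4}$ gives
$\E F^{-1/4}\le(\E F)^{-1/4}\E|\xi_1|^{-1/2}$. The determinant is a positive
semidefinite quadratic form in each column, and it remains so after averaging
over other columns. Integrating one column at a time gives
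\[
 \E\det(Z^\top Z)^{-1/4}\le C^q\{\E\det(Z^\top Z)\}^{-1/4}.
\]
By Cauchy--Binet, $\E\det(Z^\top Z)=\mathsf M$. Apply Markov's inequality.
\end{proof}

\section{PROOFS OF THE RECOVERY RESULTS}

For Theorem~\ref{thm:recovery}, we need a second small-ball bound, which keeps
track of the error scale of each task. Define
\[
 \ell_t(h)=\bigl\lfloor\log\max\{1,\|h^{(t)}\|_2/\sigma\}\bigr\rfloor.
\]

\begin{lemma}[Errors at several scales]\label{lem:scales}
Let the designs be as in Theorem~\ref{thm:recovery}, and let $Kp\le2nT$. Fix a
label matrix in which each of the labels $1,\ldots,K$ occurs at least
$g\ge T/(2K)$ times in each row. Fix integers $\ell_t\ge0$. Let $\mathcal E$ be
the event that $\sum_t\|X^{(t)}\|_F^2\le2C_0npT$ and some conforming $B$, with
$h=B-B^*$, satisfies $\|\cX h\|_2^2\le8\sigma^2nT$ and $\ell_t(h)=\ell_t$ for
all $t$. Then
\[
 \Pr(\mathcal E)\le\exp\Bigl\{CnT-(n-p/g)\sum_t\ell_t\Bigr\}.
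\]
\end{lemma}

The proof is in Section~\ref{sec:scales}.

\subsection{Proof of Theorem~\ref{thm:recovery}(i)}

Write
\[
 g=T/K,\quad H=p\log K,\quad S=p\Delta^2/\sigma^2,\quad
 \epsilon'=\frac{\epsilon}{2+2\epsilon},\quad w=pS^{-\epsilon'}.
\]
Then $S\to\infty$ and $(1+\epsilon)(1-\epsilon')=1+\epsilon/2$. Since
$n\ge p/\log S$, the count \eqref{eq:hamming} at this $w$ is $e^{o(n)}$.

\paragraph{Step 1: Bound the error scales of a pilot fit.}
Omit one task. On the others, minimize $\RSS$ over matrices in which every
predictor has $K$ groups of size at least $g-1$, with values at least $\Delta$
apart. This set is a finite union of polyhedra containing the truth, so the
minimum is attained. Its error $h$ satisfies $\|\cX h\|_2\le2\|e\|_2$. Outside an
event of probability $2e^{-cnT}$, the two norm bounds in
Lemma~\ref{lem:scales} therefore hold for these $T-1$ tasks.

Consider the entries of one row with $|h_{jt}|<\Delta/2$. Both matrices have gap
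$\Delta$, so two such entries have equal fitted values exactly when they have
equal true values. We can thus name the fitted labels so that they agree with
the true labels on all such entries. Task $t$ then has at most
$4\|h^{(t)}\|_2^2/\Delta^2$ wrong labels. This number is at most $w$ if
\[
 \ell_t(h)\le\ell_*:=\tfrac12(1-\epsilon')\log S-2.
\]
Given its scale $\ell_t$, task $t$ therefore has at most $e^{\phi_t}$ possible
label vectors, where $\phi_t=n$ if $\ell_t\le\ell_*$ and $\phi_t=H$ otherwise.
Since $n\ge(1+\epsilon)(p/g+2H/\log S)$, for large $p$ and $T$,
\[
 \frac{p\,\ell_t}{g-1}+\phi_t
 \le n+\Bigl(\frac p{g-1}+\frac H{\ell_*}\Bigr)\ell_t
 \le n+\frac{n\ell_t}{1+\epsilon/3}.
\]
By Lemma~\ref{lem:scales} and a union bound over labels, the probability that
the norm bounds hold and the pilot has a given scale vector is at most
$\exp\{CnT-cn\sum_t\ell_t\}$. Sum this geometric series over all scale vectors
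with $\sum_t\ell_t>C_1T$. For large $C_1$, we obtain
$\sum_t\ell_t(h)\le C_1T$ with probability at least $1-3e^{-cnT}$.

\paragraph{Step 2: Recover the values.}
On that event, at most $g/4$ tasks have $\ell_t(h)>4KC_1$. Every true group
thus contains at least $g/2$ fitted tasks with $\|h^{(t)}\|_2\le C\sigma$. Let
$a_{j1}<\cdots<a_{jK}$ be the true values of predictor $j$, and let
$\widehat a_{jl}$ be its fitted value nearest to $a_{jl}$. Averaging over those
tasks gives
\begin{equation}\label{eq:values}
 \sum_{j,l}(\widehat a_{jl}-a_{jl})^2\le\frac{2T}{g}\,C^2\sigma^2=:C_2^2\sigma^2.
\end{equation}
If $\Delta>2C_2\sigma$, the $\widehat a_{jl}$ are distinct and increasing in $l$.
They are therefore the $K$ fitted values in sorted order, and they are
observable. This holds for all $T$ pilots with probability at least
$1-3Te^{-cnT}\to1$.

\paragraph{Step 3: Label the omitted task.}
Condition on a pilot satisfying \eqref{eq:values}. Put
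$\widehat a(z)=(\widehat a_{jz_j})_j$, and choose $z\in\cZ_K$ to minimize
$\|y^{(t)}-X^{(t)}\widehat a(z)\|_2$ in the omitted task. Suppose $z$ differs
from the true label vector $z^*$ in $i\ge1$ places. Put
\[
 U=X^{(t)}\{\widehat a(z^*)-\widehat a(z)\},\qquad
 W=y^{(t)}-X^{(t)}\widehat a(z^*).
\]
The entries of $U$ have variance at least $c_0i\Delta^2$. Gaussian regression
gives $W=\varrho U+W'$, where $W'$ is independent of $U$ and has independent
entries of variance at most $C\sigma^2$. By \eqref{eq:values},
$|\varrho|\le C\sigma/\Delta\le1/4$. The vector $z$ can be chosen only if
$\|U\|_2^2+2U^\top W\le0$, which implies $U^\top W'\le-\|U\|_2^2/4$. This has
probability at most
\[
 \E\exp(-c\|U\|_2^2/\sigma^2)\le(1+c'i\Delta^2/\sigma^2)^{-n/2}.
\]
The vectors with $i>w$ contribute at most
\[
 e^H(c'S^{1-\epsilon'})^{-n/2}\le\exp\{-(\epsilon/2-o(1))H\}.
\]
Those with $1\le i\le w$ contribute at most
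$e^{o(n)}(1+c'\Delta^2/\sigma^2)^{-n/2}$. This is at most $e^{-cp/\log p}$,
because $n\ge p/\{\log p+\log(\Delta^2/\sigma^2)\}$. Since
$\log T=o(p/\log p)$, all tasks are labeled correctly with probability tending
to one.

\paragraph{Step 4: Refit.}
Matrices conforming to the true labels form a space of dimension $Kp$. On this
space, $\|h^{(t)}\|_2^2\le\|h\|_F^2/g$. For fixed $h$, Bernstein's inequality
shows that $\|\cX h\|_2^2$ is within a quarter of its mean, except with
probability $2e^{-cng}$. If $nT\ge Cp$, a net argument gives
$\|\cX h\|_2^2\ge cn\|h\|_F^2$ on the whole space. The projection of $e$ on its
image has squared norm at most $2Kp\sigma^2$ with probability tending to one.
The Frobenius bound follows.\qed

\subsection{Proof of Theorem~\ref{thm:recovery}(ii)}

Keep the notation $g,H,S$, and put $N=nT$. Draw the label matrix $z$ uniformly
among those with equal group sizes. Draw the values as
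$a_{jl}=\Delta(2l+U_{jl})$, with independent $U_{jl}$ uniform on $[0,1]$. The
resulting matrix belongs to $\Theta_K(\Delta)$. There are at least
$e^{TH}(T+1)^{-Kp}$ label matrices, and a set of partitions specifies at most
$(K!)^p$ of them. By Lemma~\ref{lem:list}, it suffices to find $f_0$ such that,
with probability tending to one,
\begin{equation}\label{eq:goal}
 \log(f/f_0)\le(1-\epsilon)TH+o(pT).
\end{equation}

\paragraph{Step 1: Integrate out the values.}
Let $p'=\min\{p,ng\}$ and $q=Kp'=\min\{Kp,N\}$. Let $Z$ be the $N\times q$ design
matrix for the values of the first $p'$ predictors. Extending the integral over
these values to all of $\mathbb R^q$ gives
\[
 f(y\mid X,z)\le\Delta^{-q}(2\pi\sigma^2)^{-(N-q)/2}\det(Z^\top Z)^{-1/2}.
\]

\paragraph{Step 2: Bound the determinant.}
The matrix $Z$ has $ng$ Gaussian entries per column and $p'$ per row. Replace
these entries by $1/(ng)$, and append $N-q$ columns with all entries $1/N$. The
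result is doubly stochastic. Its permanent is
$\mathsf M(ng)^{-q}(N-q)!/N^{N-q}\le\mathsf M(ng)^{-q}$. Every doubly stochastic
matrix of order $N$ has permanent at least $N!/N^N\ge e^{-N}$
\citep{egorychev,falikman}. Hence $\mathsf M\ge(ng)^qe^{-N}$. By
Lemma~\ref{lem:det}, with probability at least $1-e^{-p}$,
\[
 \log\det(Z^\top Z)\ge q\log(ng)-C(N+p).
\]

\paragraph{Step 3: Compare the densities.}
Let $f_0$ be the $N(0,p\Delta^2I)$ density. Given $B^*$, the responses are
independent centered Gaussians of variance at most $Cp\Delta^2$. Thus
$\|y\|_2^2\le Cp\Delta^2(N+p)$ with probability at least $1-e^{-p}$. On these
events,
\[
 \log(f/f_0)\le\frac{N-q}2\log S+\frac q2\log\frac p{ng}+C(N+p).
\]
The first term is at most $(1-\epsilon)TH$, because $n\le(1-\epsilon)n^*$. The
second is at most $Kp/2$. The third is $o(pT)$, because $n^*=o(p)$ and
$T\to\infty$. This proves \eqref{eq:goal}.\qed

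\subsection{Proof of Lemma~\ref{lem:scales}}\label{sec:scales}

The idea is that one well-fitting matrix forces a large volume of them.
Parameterize conforming matrices by their values $a=(a_G)\in\mathbb R^{Kp}$,
where $G$ ranges over the label classes of all rows. Write $h=h(a)$ and
$\Lambda=\sum_t\ell_t$. Let $\Omega$ be the deterministic set of $a$ for which
\[
 \sum_te^{-2\ell_t}\|h^{(t)}\|_2^2\le16\sigma^2T,\qquad
 \sum_t\log(1+\|h^{(t)}\|_2/\sigma)\ge\Lambda-T.
\]
Let $\mathcal B=\{\delta:\sum_G|G|\delta_G^2\le\sigma^2T\}$. As a set of
conforming matrices, this is a Frobenius ball of radius $\sigma\sqrt T$.

\paragraph{Step 1: Thicken a solution.}
On $\mathcal E$, let $a^0$ be a solution. The triangle inequality and
$\sum_t\|\delta^{(t)}\|_2\le\sigma T$ show that
$a^0+\mathcal B\subseteq\Omega$. For $\delta$ uniform on $\mathcal B$, the
coordinates are uncorrelated and
$\E\delta_G^2\le\sigma^2T/(Kp|G|)\le2\sigma^2/p$. Hence
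$\E_\delta\|\cX\delta\|_2^2\le4C_0\sigma^2nT$. By Markov's inequality, for a
suitable $C_3$, the set
\[
 \Omega_X=\{a\in\Omega:\|\cX h(a)\|_2^2\le C_3\sigma^2nT\}
\]
has volume at least $\operatorname{vol}(\mathcal B)/2$ on $\mathcal E$.

\paragraph{Step 2: Bound the expected volume.}
For fixed $a\in\Omega$, Markov's inequality applied to
$\exp\{-\|\cX h\|_2^2/(2\sigma^2)\}$ gives
\[
 \Pr(a\in\Omega_X)\le e^{C_3nT/2}\prod_t(1+\|h^{(t)}\|_t^2/\sigma^2)^{-n/2}
 \le e^{CnT-n\Lambda}.
\]
Completing the square places $\Omega$ inside an ellipsoid
$\sum_G\omega_G(a_G-\bar a_G)^2\le16\sigma^2T$, where
$\omega_G=\sum_{t\in G}e^{-2\ell_t}$. By Jensen's inequality, and because each
task belongs to $p$ classes,
\[
 \frac{\operatorname{vol}(\Omega)}{\operatorname{vol}(\mathcal B)}
 \le4^{Kp}\prod_G\Bigl(\frac{|G|}{\omega_G}\Bigr)^{1/2}
 \le4^{Kp}\exp\Bigl(\sum_G\frac1{|G|}\sum_{t\in G}\ell_t\Bigr)
 \le4^{Kp}e^{p\Lambda/g}.
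\]
The claim follows from
$\Pr(\mathcal E)\le2\,\E\operatorname{vol}(\Omega_X)/\operatorname{vol}(\mathcal B)$
and $Kp\le2nT$.\qed

\subsection{Proof of Theorem~\ref{thm:hall}}

Counting conditions of this kind appear in \citet{baron} for a common vector
with sparse departures.

\emph{Part (i).}
Let $B\ne B^*$ be an exact fit with no more groups than $B^*$, and let $A$ be the
set of tasks on which they differ. The two matrices have equally many groups
meeting $A^c$. Hence $B$ has at most $\nu(A)$ groups inside $A$. Given $A$ and
the partitions of $B$, only the values of those groups are free. Thus the
restriction of $B-B^*$ to $A$ lies in one of finitely many fixed affine spaces of
dimension at most $\nu(A)<n(A)$. Letting $u\to0$ in
Lemma~\ref{lem:smallball} shows that such a $B$ exists with probability zero.

If $\nu(A)>n(A)$, the values of the groups inside $A$ enter only $n(A)$ linear
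equations. They can therefore be changed without changing the data.

\emph{Part (ii).}
With probability tending to one, every label occurs at least $T/(2K)$ times in
every row. Suppose then that $\nu(A)\ge|A|\ge1$. The set $A$ contains a group, so
$\nu(A)\ge|A|\ge T/(2K)$. It cannot contain all tasks, since $T>Kp$. Hence
$|A|\le\nu(A)\le(K-1)p$, and $|A^c|\ge p$. Thus at least $p$ tasks avoid a common
set of at least $T/(2K)$ predictor--label pairs. A union bound shows that this
has probability at most $2^{T+Kp}\exp\{-pT/(2K^2)\}\to0$.\qed

\subsection{Proof of Proposition~\ref{prop:convex}}

Let $B_1,B_2,\ldots$ be the matrices obtained from $B^*$ by swapping one high and
one low entry within a row. By Gordan's theorem, either a convex combination of
the vectors $\cX(B_i-B^*)$ is zero, or some $u\in\mathbb R^{nT}$ has positive
inner product with all of them.

In the first case, the same combination of the $B_i$ is an exact fit. It differs
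from $B^*$, because swaps only lower high entries and raise low ones. Every
exchangeable convex penalty is no larger there than at $B^*$, so $B^*$ is not a
unique minimizer.

In the second case, $W=\cX^\top u$ is larger at every low entry of a row than at
every high entry of that row. There is then a vector $\tau\in\mathbb R^p$ such
that $W-\tau\mathbf1_T^\top$ is positive at all low entries and negative at all
high entries. These matrices lie in a fixed subspace of dimension at most
$nT+p$. Such a subspace meets at most $2\sum_{i<nT+p}\binom{pT-1}{i}$ open
orthants \citep{cover}. Dividing by the $2^{pT}$ equally likely label matrices
gives the bound, and Hoeffding's inequality gives the limit.\qed

\end{document}
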